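\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ra}{\mathcal{R}_a}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{An Elementary Proof of Global Pose Synchronization on $\SE(3)$\\ over Trees by Hybrid Feedback with Edgewise Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Lin, Wang, Su and Tayebi. For fully actuated rigid bodies interacting over a tree, their distributed hybrid feedback, with their choice of parameters, makes pose synchronization globally asymptotically stable with finitely many jumps. The proof uses one change of coordinates, one trace identity and basic facts on ordinary differential equations. It needs no gradient formula, no rank computation and no theorem on hybrid systems. As in the original stability argument, an auxiliary variable is reset when its own edge meets the jump condition. A separate example shows that the theorem fails if all auxiliary variables are reset at every jump.
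\end{abstract}

\section{Introduction}

Teams of spacecraft, aerial vehicles or robots often have to agree on a position and an orientation using only information from their neighbors. The pose of each body lies in $\SE(3)$, and the topology of the rotation group rules out global asymptotic stability (GAS) under continuous time-invariant feedback \citep{kod,bhat}.

Hybrid feedback avoids this obstruction. \citet{mayhew} switch within a synergistic family of potentials on $\SO(3)$, and \citet{berkane} found a warping axis that maximizes the gap of such a family. \citet{wang22} replaced the family by one potential with a resettable scalar, and \citet{bough} used one such scalar per edge to synchronize attitudes over a tree. \citet[Theorem~7]{lin} obtained the corresponding result on $\SE(3)$, with a non-diagonal weighting matrix. Their proof rests on three lemmas. The first computes the rank of a pose-dependent incidence matrix. The second imports gradient formulas from \citet{wang22}. The third is a gap estimate, which uses the critical set from \citet{wang19} and the optimization of \citet{berkane}. The proof then calls on the Lyapunov theorem, the invariance principle and the existence theorem for hybrid systems \citep{goebel}. The extended version \citep{linb} keeps the same three lemmas. It also contains a velocity-free scheme, which is not treated here.

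In this work we prove the theorem of \citet{lin} without invoking any of these results. Three observations replace them.
\begin{itemize}
\item The warping motion fixes a point of $\R^3$, so the potential is a sum of three functions of independent global coordinates. Its critical points can then be found without computing its gradient.
\item One trace identity gives the positivity of the potential, its critical rotations and the gap at those rotations.
\item After its last jump, a solution is a bounded trajectory of a smooth vector field that stays in the closed flow set. It suffices to examine the force on a leaf at a limit point.
\end{itemize}
The energy function, its dissipation, the jump count, the expression \eqref{sep} and the gap bound \eqref{gap} all appear in \citet{lin}, who follow \citet{wang22}. Centering at the weighted centroid of the landmarks is used in \citet{wang18}. The limit point argument is that of \citet{lasalle}, and arguing from the leaves of a tree is standard, see for instance \citet{sarlette}. Our contribution is the shorter route through these ingredients, together with the example in Appendix~\ref{app}, which settles an ambiguity in the original jump map (Remark~\ref{rem:jump}).

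\section{Preliminaries}

\subsection{Notations}
We write $\mathbb{S}^2$ for the unit sphere of $\R^3$, $v^\times$ for the matrix of $y\mapsto v\times y$, and $\diag$ for a diagonal or block diagonal matrix. The rotation by $\phi$ about $v\in\mathbb{S}^2$ is
\[
\Ra(\phi,v)=\exp(\phi v^\times)=I_3+\sin\phi\,v^\times+(1-\cos\phi)(vv\T-I_3).
\]
Every rotation other than $I_3$ has this form with $0<\phi\le\pi$. If $S$ is symmetric, then $\tr(Sv^\times)=0$, and so
\begin{equation}\label{trace}
\tr\big(S(I_3-\Ra(\phi,v))\big)=(1-\cos\phi)(\tr S-v\T Sv).
\end{equation}

\subsection{Special Euclidean Group $\SE(3)$}
For a pose $X$ with attitude $R\in\SO(3)$ and position $p\in\R^3$, and a velocity $\xi=(\omega,\nu)\in\R^6$, set
\[
X=\begin{bmatrix}R&p\\0&1\end{bmatrix},\quad
\xi^\wedge=\begin{bmatrix}\omega^\times&\nu\\0&0\end{bmatrix},\quad
\Ad_X=\begin{bmatrix}R&0\\p^\times R&R\end{bmatrix},\quad
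\ad_\xi=\begin{bmatrix}\omega^\times&0\\\nu^\times&\omega^\times\end{bmatrix}.
\]
The matrix $\Ad_X$ is invertible, and $\ad_\xi\xi=0$.

\subsection{Graph Theory}
The $N$ bodies are the vertices of an undirected graph $\mathcal{G}$, whose edges are indexed by $\M=\{1,\dots,M\}$. The neighbors of $i$ form the set $\mathcal{N}_i$. One end of each edge, chosen arbitrarily, is called positive and the other negative. Recall that a finite acyclic graph with at least one edge has a leaf, that is, a vertex of degree one.

\section{Problem Statement}

Body $i$ has pose $X_i$, body velocity $\xi_i$ and input $u_i\in\R^6$. It obeys
\begin{equation}\label{body}
\dot X_i=X_i\xi_i^\wedge,\qquad \mathbb{I}_i\dot\xi_i=\ad_{\xi_i}\T\mathbb{I}_i\xi_i+u_i,
\end{equation}
where $\mathbb{I}_i=\diag(J_i,m_iI_3)$ is symmetric positive definite. If edge $k$ has positive end $i$ and negative end $j$, its relative pose is $\bar X_k=X_j^{-1}X_i$. Put $\bar B_{ik}=I_6$, $\bar B_{jk}=-\Ad_{\bar X_k}^{-\top}$, and $\bar B_{lk}=0$ for all other vertices $l$. Then
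\begin{equation}\label{rel}
\dot{\bar X}_k=\bar X_k\bar\xi_k^\wedge,\qquad
\bar\xi_k=\xi_i-\Ad_{\bar X_k}^{-1}\xi_j=\sum_l\bar B_{lk}\T\xi_l .
\end{equation}

\begin{assum}\label{as:tree}
The graph $\mathcal{G}$ is a tree.
\end{assum}

The bodies are synchronized and at rest when $\bar X_k=I_4$ for all $k$ and $\xi_i=0$ for all $i$. The next two sections recall the feedback of \citet{lin} and prove that it stabilizes this state globally.

\section{Potential Function on $\SE(3)\times\R$}

\subsection{Definition and Parameters}
Let $A=A\T\in\R^{3\times3}$, $b\in\R^3$ and $d>0$, and put $c=b/d$ and $W=A-bb\T/d$. For an axis $n\in\mathbb{S}^2$, let $u_c=(n,-n\times c)\in\R^6$. The potential of an edge is
\[
U(X,\theta)=\tfrac12\tr\big((I_4-\Gamma)\mathbb{A}(I_4-\Gamma)\T\big)+\tfrac\gamma2\theta^2,
\qquad \Gamma=X\exp(\theta u_c^\wedge),\qquad
\mathbb{A}=\begin{bmatrix}A&b\\b\T&d\end{bmatrix}.
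\]
Given a finite set $\Theta$ of reset values, define $\mu(X,\theta)\in\R$ and $\psi(X,\theta)\in\R^6$ by
\begin{equation}\label{mupsi}
\mu(X,\theta)=U(X,\theta)-\min_{s\in\Theta}U(X,s),\qquad
2\eta\T\psi(X,\theta)=\frac{d}{dt}\Big|_{t=0}U(X\exp(t\eta^\wedge),\theta)
\end{equation}
for all $\eta\in\R^6$. In \citet{lin}, $n$, $\mu$ and $\psi$ are written $u_{c1}$, $\mu_U$ and $\bar\psi_\nabla$. The parameters are those of their Lemma~4.

\begin{assum}\label{as:par}
The matrix $W$ has eigenvalues $0<\lambda_1\le\lambda_2<\lambda_3$ and corresponding orthonormal eigenvectors $v_1,v_2,v_3$. The axis $n=\sum_i\alpha_iv_i$ and the number $\Delta^*$ are given by one of three cases:
\begin{enumerate}
\item[1)] if $\lambda_1=\lambda_2$, then $\alpha_1^2=\alpha_2^2=\frac{\lambda_1}{2\lambda_3}$, $\alpha_3^2=1-\frac{\lambda_1}{\lambda_3}$ and $\Delta^*=\lambda_1\big(1-\frac{\lambda_1}{\lambda_3}\big)$;
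\item[2)] if $\lambda_2\ge\frac{\lambda_1\lambda_3}{\lambda_3-\lambda_1}$, then $\alpha_1=0$, $\alpha_i^2=\frac{\lambda_i}{\lambda_2+\lambda_3}$ for $i=2,3$, and $\Delta^*=\lambda_1$;
\item[3)] otherwise, $\Delta^*=2/(\lambda_1^{-1}+\lambda_2^{-1}+\lambda_3^{-1})$ and $\alpha_i^2=1-\Delta^*/\lambda_i$ for all $i$.
\end{enumerate}
The set $\Theta\subset[-\pi,\pi]\setminus\{0\}$ is finite and nonempty. With $\theta_M=\max_{s\in\Theta}|s|$, the weight $\gamma$ and the jump threshold $\delta$ satisfy
\begin{equation}\label{small}
0<\gamma<\frac{4\Delta^*}{\pi^2},\qquad
0<\delta<\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta_M^2}{2}.
\end{equation}
\end{assum}

\begin{rem}
The strict inequalities on the eigenvalues exclude no case of the original theorem. There $W$ is positive semidefinite, and it is required that $\Delta^*=\min_v\Delta(v)>0$, where $v$ ranges over the unit eigenvectors of $W$ and
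\begin{equation}\label{Delta}
\Delta(v)=\tr W-n\T Wn-2\beta(v),\qquad \beta(v)=(v\T Wv)\big(1-(n\T v)^2\big).
\end{equation}
If $\lambda_1=0$, the listed value of $\Delta^*$ is zero. If $\lambda_2=\lambda_3$, an eigenvector $v\perp n$ for this eigenvalue has $\Delta(v)=\lambda_1-n\T Wn\le0$.
\end{rem}

\subsection{Critical Points}

\begin{lem}\label{lem}
Under Assumption~\ref{as:par}, the function $U$ is nonnegative, has compact sublevel sets and vanishes only at $(I_4,0)$. At every other critical point of $U$, one has $\mu>\delta$.
\end{lem}

\begin{proof}
Let $r=(c,1)\in\R^4$. Then $\mathbb{A}=\diag(W,0)+d\,rr\T$. Also $u_c^\wedge r=0$, so $\Gamma r=Xr$. Hence
\begin{equation}\label{sep}
U=\tr\big(W(I_3-Q)\big)+\tfrac d2\|q\|^2+\tfrac\gamma2\theta^2,
\qquad Q=R\,\Ra(\theta,n),\quad q=p+Rc-c.
\end{equation}
The map $(X,\theta)\mapsto(Q,q,\theta)$ is a diffeomorphism onto $\SO(3)\times\R^3\times\R$, since one can solve for $R$ and then for $p$. For $Q=\Ra(\phi,v)$, identity \eqref{trace} turns the first term into
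\begin{equation}\label{prod}
(1-\cos\phi)(\tr W-v\T Wv),
\end{equation}
whose second factor is positive. This proves the first assertion.

At a critical point other than $(I_4,0)$, formula \eqref{sep} gives $q=0$ and $\theta=0$, so $R=Q=\Ra(\phi,v)$ with $0<\phi\le\pi$. The product \eqref{prod} is stationary in $\phi$, so $\phi=\pi$. It is stationary in $v\in\mathbb{S}^2$, so $Wv=\lambda v$ for some $\lambda$. Therefore $WR=2\lambda vv\T-W$ is symmetric, and \eqref{trace} with $S=WR$ gives
\[
U(X,0)-U(X,s)=-\tr\big(WR(I_3-\Ra(s,n))\big)-\tfrac\gamma2s^2=(1-\cos s)\Delta(v)-\tfrac\gamma2s^2 .
\]

By \eqref{Delta}, $\Delta(v)=\beta_1+\beta_2+\beta_3-2\beta(v)$, where $\beta_i=\beta(v_i)=\lambda_i(1-\alpha_i^2)$. In the three cases, $(\beta_1,\beta_2,\beta_3)$ is respectively
\[
\Big(\tfrac{\lambda_1+\Delta^*}{2},\tfrac{\lambda_1+\Delta^*}{2},\lambda_1\Big),\qquad
\Big(\lambda_1,\tfrac{\lambda_2\lambda_3}{\lambda_2+\lambda_3},\tfrac{\lambda_2\lambda_3}{\lambda_2+\lambda_3}\Big),\qquad
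(\Delta^*,\Delta^*,\Delta^*).
\]
In each case $\beta_1+\beta_2-\beta_3=\Delta^*$. Moreover $\beta(v)\le\beta_3$. Indeed, in case~1 either $v=\pm v_3$ or $\lambda=\lambda_1$. In the other cases $v=\pm v_i$ for some $i$, and the condition of case~2 says that $\beta_1\le\beta_3$. Thus $\Delta(v)\ge\Delta^*$. Take $s\in\Theta$ with $|s|=\theta_M$. Since $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$,
\begin{equation}\label{gap}
\mu(X,0)\ge\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta_M^2}{2}>\delta .\qedhere
\end{equation}
\end{proof}

\section{Hybrid Pose Synchronization Scheme}

Each edge $k$ carries a scalar $\theta_k$. The state is $z=((\bar X_k,\theta_k)_k,(\xi_i)_i)\in(\SE(3)\times\R)^M\times\R^{6N}$, and $U_k,\mu_k,\psi_k$ denote $U,\mu,\psi$ evaluated at $(\bar X_k,\theta_k)$. The feedback of \citet{lin} is
\begin{equation}\label{law}
u_i=-k_X\sum_k\bar B_{ik}\psi_k-k_\xi\xi_i-k_e\sum_{j\in\mathcal{N}_i}(\xi_i-\xi_j),
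\qquad \dot\theta_k=-k_\theta\,\partial_\theta U_k .
\end{equation}
Together with \eqref{body} and \eqref{rel}, it defines a smooth vector field $F$ on the whole state space. The closed loop is
\begin{equation}\label{H}
\begin{cases}
\dot z=F(z), & z\in\mathcal{F}=\{z:\max_k\mu_k\le\delta\},\\
z^+\in G(z), & z\in\mathcal{J}=\{z:\max_k\mu_k\ge\delta\}.
\end{cases}
\end{equation}
A jump selects a set $\M'$ of edges, replaces $\theta_k$ by a minimizer of $U(\bar X_k,\cdot)$ over $\Theta$ for each $k\in\M'$, and changes nothing else. Under the \emph{edgewise rule}, $\M'$ is a nonempty set of edges with $\mu_k\ge\delta$. More generally, we let $G(z)$ be any nonempty set of such resets that satisfy
\begin{equation}\label{reset}
\sum_{k\in\M'}\mu_k\ge\delta .
\end{equation}

Solutions are understood as in \citet{goebel}: they flow within $\mathcal{F}$, jump from $\mathcal{J}$, and may do either where both are possible. A solution is maximal if it cannot be extended. A point is GAS if it is Lyapunov stable and every maximal solution continues indefinitely and converges to it.

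\begin{rem}\label{rem:jump}
The edgewise rule is the one specified in equation (27) of \citet{lin} and used in the jump estimate of their proof. It is also the rule in \citet{bough} and in equation (17) of \citet{linb}. Read literally, displays (30) and (31) of \citet{lin} also reset edges with $\mu_k<\delta$, which can violate \eqref{reset}. Appendix~\ref{app} shows that the theorem is false under that reading.
\end{rem}

\begin{thm}[{\citealp[Theorem~7]{lin}}]\label{main}
Let Assumptions~\ref{as:tree} and~\ref{as:par} hold, and let $k_X,k_\xi,k_e,k_\theta>0$. Suppose that the jumps follow the edgewise rule or, more generally, satisfy \eqref{reset}. Then the state $z^*$ at which all $\bar X_k=I_4$, $\theta_k=0$ and $\xi_i=0$ is GAS for \eqref{H}, and every solution has finitely many jumps.
\end{thm}

\begin{proof}
Let $E=k_X\sum_kU_k+\sum_i\xi_i\T\mathbb{I}_i\xi_i$. By Lemma~\ref{lem}, $E$ is nonnegative, has compact sublevel sets and vanishes only at $z^*$. Along every trajectory of $F$, whether or not it lies in $\mathcal{F}$, equations \eqref{body}--\eqref{mupsi}, \eqref{law} and $\ad_\xi\xi=0$ give
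\begin{align}
\dot E&=k_X\sum_k\big(2\bar\xi_k\T\psi_k-k_\theta(\partial_\theta U_k)^2\big)+2\sum_i\xi_i\T u_i\nonumber\\
&=-k_Xk_\theta\sum_k(\partial_\theta U_k)^2-2k_\xi\sum_i\|\xi_i\|^2-2k_e\sum_{\text{edges }\{i,j\}}\|\xi_i-\xi_j\|^2 .\label{diss}
\end{align}
In particular, the flow $\Phi_t$ of $F$ exists for all $t\ge0$. By \eqref{reset}, each jump lowers $E$ by at least $k_X\delta$. So $z^*$ is stable, and a solution with initial energy $E_0$ jumps at most $E_0/(k_X\delta)$ times.

Take a maximal solution. Let $z_0$ be its state after the last jump, or its initial state if it never jumps. From then on it follows $\Phi_t(z_0)$. It cannot stop at a finite time: the endpoint would lie either in $\mathcal{J}$, where it could jump, or in the open complement of $\mathcal{J}$, where it could keep flowing. Hence $\Phi_t(z_0)$ stays in the compact set $\mathcal{F}\cap\{E\le E(z_0)\}$ for all $t\ge0$.

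Let $z=\lim_m\Phi_{t_m}(z_0)\in\mathcal{F}$, with $t_m\to\infty$, be any limit point. It remains to show that $z=z^*$. For every $s\ge0$,
\[
E(\Phi_s(z))=\lim_mE(\Phi_{t_m+s}(z_0))=\inf_{t\ge0}E(\Phi_t(z_0)).
\]
So $E$ is constant along $\Phi_s(z)$, and by \eqref{diss} all $\xi_i$ and $\partial_\theta U_k$ vanish identically along it. Then \eqref{body} gives $u_i=0$, that is, $\sum_k\bar B_{ik}\psi_k=0$ at $z$ for every $i$. If some $\psi_k$ were nonzero, the edges with $\psi_k\ne0$ would form a forest with a leaf $i$. The sum at $i$ would then have exactly one nonzero term, because $\bar B_{ik}$ is invertible when $i$ is an end of $k$. This is impossible. Thus at $z$ each $(\bar X_k,\theta_k)$ is a critical point of $U$ with $\mu_k\le\delta$, and Lemma~\ref{lem} gives $z=z^*$.
\end{proof}

\begin{rem}
The same proof applies when $k_\xi$ is a positive definite matrix and $k_e$ is a positive semidefinite matrix, since only the last two sums in \eqref{diss} change. This covers the matrix gains in equation (17) of \citet{linb}.
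\end{rem}

\section{Conclusion}
For fully actuated bodies on a tree, and with edgewise resets, the synchronization theorem of \citet{lin} follows from one lemma about a single edge and an energy argument for an ordinary differential equation. Acyclicity enters the proof only through the existence of a leaf. On a graph with cycles, nonzero edge forces may balance at every vertex, and the argument does not apply.

\appendix
\section{A Counterexample When All Edges Are Reset}\label{app}

This appendix supports Remark~\ref{rem:jump} and is not used in the proof of Theorem~\ref{main}. Display (30) of \citet{lin} resets together all edges with a common positive end, and display (31) resets all edges. In the example below the two rules coincide.

\begin{prop}
Let $\mathcal{G}$ be the star with five edges, each having the center as its positive end. Suppose that every jump from $\mathcal{J}$ uses $\M'=\M$, regardless of \eqref{reset}. Then there are inertias, positive gains and parameters satisfying Assumption~\ref{as:par} for which \eqref{H} has a periodic solution that jumps infinitely often and does not converge to $z^*$.
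\end{prop}

\begin{proof}
Label the center $0$, and let edge $k$ join it to leaf $k\in\{1,\dots,5\}$. Let $B$ be the $6\times5$ incidence matrix, so that $(B\T w)_k=w_0-w_k$, and let $\one$ denote a vector of ones. Take $m_i=1$ and $J_i=D_{ii}I_3$, where $D=\diag(6,\frac23,2,2,2,2)$. Take also
\[
b=0,\quad d=1,\quad W=\tfrac12\diag(1,1,1+\rho^2),\quad \Theta=\{1\},\quad
k_X=2,\quad k_\theta=\kappa,\quad k_\xi=k_e=\varepsilon .
\]
This is case~1, with $n=(2^{-1/2},2^{-1/2},\rho)/\sqrt{1+\rho^2}$. The positive numbers $\kappa,\varepsilon,\rho,\gamma$ will be chosen small, in this order. Relative positions and linear velocities start at zero, and they stay zero because $b=0$.

Reset all $\theta_k$ to $1$ by a clock of period $T=2\pi-\pi\kappa/7$. We will find a $T$-periodic motion with the following property, where values at $T$ are taken before the reset.
\begin{enumerate}
\item[(P)] The maximum of $\mu_k(t)$ over $k\in\M$ and $t\in[0,T]$ is positive and is attained only at $(k,t)=(1,T)$, and $\dot\mu_1(T)>0$.
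\end{enumerate}
With $\delta=\mu_1(T)$, this motion is the required solution of \eqref{H}. Property (P) is preserved by positive scaling, by small changes of $T$ and by $C^1$-small changes of the functions $\mu_k$.

\emph{Step 1: reduction to $\gamma=\rho=0$.}
Let $P=\Ra(-1,n)$. Write the relative attitudes as $\exp(\gamma\hat x_k^\times)P$, the angular velocities as $\gamma\hat w_i$, and $\theta_k=1+\gamma y_k$. The state with relative attitudes $P$, zero velocities and $\theta_k=1$ is an equilibrium of $F$ when $\gamma=0$. So the equations for $(\hat x,\hat w,y)$ extend smoothly to $\gamma=0$, where they are affine. By \eqref{sep} and \eqref{prod}, $(U_k-\gamma/2)/\gamma^2$ also extends smoothly, and it equals $\frac12\|\hat x_k+y_kn\|^2+y_k$ at $\gamma=\rho=0$.

At $\gamma=\rho=0$ we have $\dot{\hat x}_k=P\hat w_0-\hat w_k$ and $Pn=n$, so the components along $n$ decouple from those orthogonal to $n$. The orthogonal components form an unforced mass-spring system with damping at every vertex. In a periodic solution their velocities vanish, by the decrease of energy, and the equations at the leaves then force their displacements to vanish. The components $x_k=n\T\hat x_k$ and $w_i=n\T\hat w_i$ satisfy
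\begin{equation}\label{lin}
\dot x=B\T w,\quad D\dot w=-B(x+y)-\varepsilon(I_6+BB\T)w,\quad
\dot y=-\kappa(x+y+\one),\quad y(0)=0,
\end{equation}
and $\mu_k/\gamma^2$ becomes $y_k(1+x_k+y_k/2)$.

It suffices to show that \eqref{lin} has exactly one solution with $(x,w)(T)=(x,w)(0)$, and that this solution satisfies (P). The affine periodicity equations are then nonsingular, and the implicit function theorem gives a periodic motion with (P) for all small $\rho,\gamma>0$. Since $\delta=O(\gamma^2)$, condition \eqref{small} holds once $\rho$ is fixed and $\gamma$ is small enough.

\emph{Step 2: reduction to $\varepsilon=0$.}
The vector $w$ is determined by $\dot x$ and the momentum $\one\T Dw$, whose derivative is $-\varepsilon\one\T w$. For $\varepsilon>0$, periodicity is therefore equivalent to
\[
(x,\dot x)(T)=(x,\dot x)(0),\qquad \int_0^T\one\T w\,dt=0 .
\]
This square affine system for $(x,w)(0)$ depends continuously on $\varepsilon\ge0$, so it suffices to prove unique solvability and (P) at $\varepsilon=0$. There the integral condition only fixes the momentum, and
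\[
\ddot x=-L(x+y),\qquad L=B\T D^{-1}B=\diag(\tfrac32,\tfrac12,\tfrac12,\tfrac12,\tfrac12)+\tfrac16\one\one\T .
\]

\emph{Step 3: the limit $\kappa\to0$.}
The equations for $(x,y)$ split along the eigenspaces of $L$. The eigenvalues are $1$, with eigenvector $\sigma=(-1,1,1,1,1)$; $\frac{11}6$, with eigenvector $(4,1,1,1,1)$; and $\frac12$, with multiplicity three. The frequencies $\sqrt{11/6}$ and $\sqrt{1/2}$ are not integers. So for small $\kappa$ these modes have unique periodic solutions, which tend to zero with $\kappa$.

Write the components of $x$ and $y$ along $\sigma$ as $a\sigma$ and $\kappa\chi\sigma$. The component of $\one$ is $\frac35\sigma$, so
\[
\ddot a=-a-\kappa\chi,\qquad \dot\chi=-(a+\kappa\chi+\tfrac35),\qquad \chi(0)=0 .
\]
With $\zeta=a(0)+\ii\dot a(0)$, periodicity reads $(e^{\ii T}-1)\zeta=-\ii\kappa\int_0^Te^{\ii t}\chi\,dt$. Divide by $-\ii\kappa$ and let $\kappa\to0$. This real-affine equation for $\zeta$ tends to
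\[
\frac\pi7\zeta=-\int_0^{2\pi}e^{\ii t}\big(\tfrac35t+a(0)\sin t+\dot a(0)(1-\cos t)\big)\,dt=\ii\pi\big(\tfrac65-\zeta\big),
\]
whose only solution is $\zeta=1.176+0.168\,\ii$ (these decimals are exact). So the periodic solution exists and is unique for small $\kappa$. As $\kappa\to0$, the functions $y_k(1+x_k+y_k/2)/\kappa$ converge in $C^1$ to $g_k=-f_kH_k$, where
\[
f_k=1+\sigma_k\bar a,\qquad H_k(t)=\int_0^tf_k,\qquad \bar a(t)=1.176\cos t+0.168\sin t .
\]

\emph{Step 4: the functions $g_k$ satisfy (P) on $[0,2\pi]$.}
First, $g_1(2\pi)=0.352\pi>1$. Next, $|\bar a|<1.19$, so $-0.19<f_k<2.19$, and integration of $\bar a$ gives $|H_k(t)-t|<1.36$. These bounds imply $H_k>-0.19\cdot1.36>-0.26$. Where $f_k\ge0$, it follows that $g_k<2.19\cdot0.26<1$. Where $f_k<0$ and $t\le3.9$, it follows that $g_k<0.19\cdot5.26<1$.

On $[3.9,2\pi]$ one has $\bar a>-1$ and $\dot{\bar a}\ge0.168$. So there $f_k<0$ only for $k=1$, on an interval ending at $2\pi$. On that interval,
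\[
\dot g_1=\dot{\bar a}H_1-f_1^2>0.168\cdot2.5-0.19^2>0 .
\]
This proves (P).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berkane and Tayebi(2017)]{berkane}
S.~Berkane and A.~Tayebi. Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization. \emph{IEEE Transactions on Automatic Control}, 62(1):495--501, 2017.

\bibitem[Bhat and Bernstein(2000)]{bhat}
S.~P. Bhat and D.~S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39(1):63--70, 2000.

\bibitem[Boughellaba et~al.(2025)]{bough}
M.~Boughellaba, S.~Berkane and A.~Tayebi. Global attitude synchronization for heterogeneous multi-agent systems on SO(3). arXiv:2501.11188, 2025.

\bibitem[Goebel et~al.(2009)]{goebel}
R.~Goebel, R.~G. Sanfelice and A.~R. Teel. Hybrid dynamical systems. \emph{IEEE Control Systems Magazine}, 29(2):28--93, 2009.

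\bibitem[Koditschek(1989)]{kod}
D.~E. Koditschek. The application of total energy as a Lyapunov function for mechanical control systems. \emph{Contemporary Mathematics}, 97:131--157, 1989.

\bibitem[LaSalle(1960)]{lasalle}
J.~P. LaSalle. Some extensions of Liapunov's second method. \emph{IRE Transactions on Circuit Theory}, 7(4):520--527, 1960.

\bibitem[Lin et~al.(2026a)]{lin}
F.~Lin, M.~Wang, H.~Su and A.~Tayebi. Distributed hybrid feedback for global pose synchronization of multiple rigid body systems on SE(3). arXiv:2603.22773, 2026.

\bibitem[Lin et~al.(2026b)]{linb}
F.~Lin, M.~Wang, H.~Su, Z.~Zeng and A.~Tayebi. Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3). arXiv:2611.12851, 2026.

\bibitem[Mayhew and Teel(2011)]{mayhew}
C.~G. Mayhew and A.~R. Teel. Synergistic potential functions for hybrid control of rigid-body attitude. In \emph{Proceedings of the American Control Conference}, 875--880, 2011.

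\bibitem[Sarlette et~al.(2010)]{sarlette}
A.~Sarlette, S.~Bonnabel and R.~Sepulchre. Coordinated motion design on Lie groups. \emph{IEEE Transactions on Automatic Control}, 55(5):1047--1058, 2010.

\bibitem[Wang and Tayebi(2018)]{wang18}
M.~Wang and A.~Tayebi. On the design of hybrid pose and velocity-bias observers on Lie group SE(3). arXiv:1805.00897, 2018.

\bibitem[Wang and Tayebi(2019)]{wang19}
M.~Wang and A.~Tayebi. Hybrid pose and velocity-bias estimation on SE(3) using inertial and landmark measurements. \emph{IEEE Transactions on Automatic Control}, 64(8):3399--3406, 2019.

\bibitem[Wang and Tayebi(2022)]{wang22}
M.~Wang and A.~Tayebi. Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3). \emph{IEEE Transactions on Automatic Control}, 67(6):2930--2945, 2022.

\end{thebibliography}
\end{document}
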